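# The Critical Dimension of Stochastic Nonconvex Optimization Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding an $\varepsilon$-stationary point of a smooth nonconvex function takes $\Theta(\varepsilon^{-4})$ stochastic gradients in high dimension. Estimating a single gradient to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$. We determine the dimensions $d$ in which the first task is as cheap as the second. For $d\le3$ we give an algorithm that uses $\tilde O(\varepsilon^{-2})$ queries, which is optimal up to logarithmic factors. For every $d\ge4$ we prove that any algorithm, even a randomized and fully adaptive one, needs polynomially more. Our algorithm runs in logarithmically many parallel rounds. Its cost $\tilde O(\varepsilon^{-\max\{2,d-1\}})$ is optimal in every fixed dimension among methods with polylogarithmically many rounds. When the noise only has a bounded moment of order $p\in(1,2]$, the same results hold with the threshold moved to $1+p/(p-1)$.

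## 1 Introduction

The stochastic first-order oracle is the standard model for training with a nonconvex loss. For an unknown smooth $f:\mathbb R^d\to\mathbb R$ that is bounded below, in each round the learner:

(1) selects one or more query points;

(2) receives, for each query $x$, an independent unbiased estimate $g(x)$ of $\nabla f(x)$ with bounded variance;

(3) either starts another round or returns a point $\hat x$.

Performance is measured by the number of queries needed to obtain $\|\nabla f(\hat x)\|\le\varepsilon$. Stochastic gradient descent (SGD) needs $O(\varepsilon^{-4})$ queries [10]. Arjevani et al. [1] proved that this is optimal, using functions whose dimension grows polynomially in $1/\varepsilon$. At the other extreme, mean estimation gives a lower bound of $\Omega(\varepsilon^{-2})$ already on the line, and for convex $f$ this rate is attainable up to logarithms [9].

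These results leave a basic question open. *In which dimensions does nonconvexity make stochastic optimization polynomially harder than mean estimation?*

### 1.1 Approaches to finding stationary points in low dimension

With exact oracles, low dimension is known to help. Vavasis [14] improved on gradient descent over a cube by starting from a grid search. Bubeck and Mikulincer [4] introduced trapping, which repeatedly cuts a box that must contain a nearly stationary point. Hollender and Zampetakis [11] sharpened this to $O(\varepsilon^{-(d-1)})$ function values on $\mathbb R^d$ for $d\ge2$, and showed that the rate is tight in the plane. Chewi et al. [6] settled the one-dimensional case, and Zhou et al. [16] studied the number of rounds. See [17, 18] for recent work in this line.

Under noise, trapping meets a **value bottleneck**. Each cut compares function values on a grid, and these values must be recovered by integrating noisy gradients. One comparison costs about $\varepsilon^{-2}$ queries. Paying this at every grid point gives roughly $\varepsilon^{-3}$ in the plane and no improvement over SGD for $d=3$.

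Lower bounds meet a **visibility bottleneck**. Hard instances in low dimension hide the solution at the end of a long valley [14, 4]. A deep valley has steep walls, which are easy to detect through noise. An adaptive learner can follow the walls without ever measuring the small slope of the floor.

### 1.2 Contributions

We show that the answer to the question is exactly $d\ge4$. For bounded variance, the query complexity is as follows.

| Dimension | Any number of rounds | Polylogarithmically many rounds |
|---|---|---|
| $d\le3$ | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-2})$ |
| $d=4$ | $\Omega(\varepsilon^{-25/12})$ and $\tilde O(\varepsilon^{-3})$ | $\tilde\Theta(\varepsilon^{-3})$ |
| $d\ge5$ | $\Omega\big(\varepsilon^{-2-\frac{(d-3)^2}{d(d-1)}}\big)$, and $O(\varepsilon^{-4})$ by SGD | $\tilde\Theta(\varepsilon^{-(d-1)})$ |

To remove the value bottleneck, we recover all the values on a cut along one dyadic tree. Halving the length of an edge divides its cost by $4$ and multiplies the number of edges by $2^{d-1}$. For $d\le3$, an entire cut therefore costs about as much as one comparison.

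To remove the visibility bottleneck, we interrupt the valley with wide rooms that have hidden exits. In each room, the learner must either measure the slope of the floor or search the far wall. Polynomially many such rooms fit along the valley exactly when $d\ge4$.

Both arguments extend to heavy-tailed noise. The algorithm also applies to nonsmooth objectives, where its dependence on the stationarity radius is only polylogarithmic.

## 2 Preliminaries

**Notation.** Norms are Euclidean. We fix $d\ge1$ and $p\in(1,2]$, and write
$$m=d-1,\qquad q=\frac p{p-1},\qquad (u)_+=\max\{u,0\}.$$
Bounded variance is the case $p=q=2$. Constants in $O,\Omega,\lesssim,\asymp$ depend only on $d$ and $p$. A tilde hides polylogarithmic factors in the problem parameters and the inverse failure probability.

**Smooth instances.** An instance consists of a function and an oracle. The function has an $L$-Lipschitz gradient and satisfies $f(0)-\inf f\le\Delta$. The oracle uses fresh randomness at each call and satisfies
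$$\mathbb E\,g(x)=\nabla f(x),\qquad \mathbb E\|g(x)-\nabla f(x)\|^p\le\sigma^p .$$
Function values are not available. We set $U=L\Delta/\varepsilon^2$ and assume $U\ge2$. An algorithm *succeeds* if, on every instance, it returns a point with $\|\nabla f\|\le\varepsilon$ with probability at least $2/3$. Its cost is its worst-case number of queries. For fixed $L,\Delta,\sigma$, the dimension-free rate is $\varepsilon^{-(q+2)}$ [1, 15].

**Averaging.** We use the inequality of von Bahr and Esseen [2]: independent centered real variables satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$. If $\mathbb E|X_i|^p\le b^p$ and $n\ge(16b/a)^q$, Markov's inequality gives
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nX_i\Big|>\frac a2\Big)\le2\cdot8^{-p}\le\frac14. \tag{1}$$
We also use the median trick [13]. If $M$ independent estimates are each accurate with probability at least $3/4$, then by Hoeffding's inequality their median fails with probability at most $e^{-M/8}$.

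**Descent sets.** As in Ekeland's variational principle [8], define
$$S_\theta(x)=\{y: f(y)+\theta\|y-x\|\le f(x)\}.$$
By the triangle inequality,
$$x'\in S_\theta(x),\quad\theta'\ge\theta\qquad\Longrightarrow\qquad S_{\theta'}(x')\subseteq S_\theta(x). \tag{2}$$

## 3 Trapping a Stationary Point With Noisy Gradients

The method has two parts. A meta-algorithm shrinks a box using approximate values on two slices of it. A subroutine, which we call a survey, obtains these values from one batch of gradient queries.

### 3.1 A meta-algorithm to shrink the trap

A survey receives a point $x$, a set $P$ and a tolerance $\eta$. It returns a finite set $Y\subseteq P$ and numbers $\phi(y)$ for $y\in Y$. We call it *valid* if
$$|\phi(y)-(f(y)-f(x))|\le\eta\quad\text{for all }y\in Y, \tag{V1}$$
$$\text{every }z\in P\text{ has a }y\in Y\text{ with }f(y)+\varepsilon\|y-z\|\le f(z)+\eta. \tag{V2}$$

> **Algorithm 1.** Input: $\Delta$, $\varepsilon$ and a radius $\delta\le\Delta/\varepsilon$.
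>
> Set $x=0$, $\theta=\varepsilon/2$, $Q=[-3\Delta/\varepsilon,3\Delta/\varepsilon]^d$ and $K=d\lceil\log_{3/2}(6\sqrt d\,\Delta/(\varepsilon\delta))\rceil$.
>
> Repeat $K$ times:
> 1. Choose a longest side of $Q$, of length $r$. Let $P$ be the union of the two slices of $Q$ perpendicular to this side at one third and two thirds of its length.
> 2. Run a survey on $(x,P)$ with $\eta=\varepsilon r/(96K)$.
> 3. Let $Y^-=\{y\in Y:\phi(y)+\eta+\theta\|y-x\|\le0\}$. If $Y^-\ne\emptyset$, move $x$ to a minimizer of $\phi$ over $Y^-$.
> 4. Cut $Q$ along the slice farther from $x$ and keep the part containing $x$. Increase $\theta$ by $\varepsilon/(4K)$.
>
> Return $x$.

The two parallel cuts and the slowly increasing slope $\theta$ are those of Hollender and Zampetakis [11], who build on [4]. We have added only the margins needed for inexact values.

### 3.2 Surveys supported on a dyadic tree

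On each slice, divide every side into $2^j$ equal intervals. Let $Y_j$ be the set of grid vertices on the two slices, and put $\ell_j=\sqrt d\,r2^{-j}$. Then $|Y_j|\lesssim2^{jm}$, and the grid cells have diameter at most $\ell_j$. Given a mesh $h$, let $J\ge0$ be the least integer with $\ell_J\le h$, and set $Y=Y_J$.

Join each point of $Y_0$ to $x$. For $1\le j\le J$, join each point of $Y_j$ to a nearest point of $Y_{j-1}$. An edge at level $j$ has length at most $\ell_j$, and each $y\in Y$ is connected to $x$ by $J+1$ edges.

The survey estimates the increment of $f$ along every edge to accuracy
$$a=\eta/(J+1),$$
and defines $\phi(y)$ by summing the estimates along the path from $x$ to $y$.

For this it uses an *edge estimator*. On an edge of length at most $\ell$, this is a procedure that makes $\mathrm{cost}(\ell,a)$ nonadaptive queries and has error at most $a$ with probability at least $3/4$. The survey takes the median of $M$ independent runs. Here $M$ is the least odd integer above $8\log(Kn_e/\zeta)$, where $n_e$ is the number of edges and $\zeta$ is the allowed failure probability.

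The tree is the usual chaining decomposition. A related effect of dimension is known for estimation from noisy differences on lattices, where the error is an effective resistance [3].

## 4 Correctness and query meta-analysis

We first analyze the method for a generic mesh and edge estimator, and then instantiate it twice. Complete proofs are in Appendix A.

**Theorem 4.1.** *Let $f$ be continuously differentiable with $f(0)-\inf f\le\Delta$, and suppose that each mesh guarantees (V2). With probability at least $1-\zeta$, Algorithm 1 returns a point within distance $\delta$ of some $z$ with $\|\nabla f(z)\|\le3\varepsilon/4$. It uses $K$ rounds, and the number of queries in a round is*
$$O\Big(M\sum_{j=0}^J2^{jm}\,\mathrm{cost}(\ell_j,a)\Big). \tag{3}$$

### 4.1 Correctness meta-analysis details

Correctness rests on one invariant.

**Lemma 4.2.** *If all surveys are valid, then $x\in Q$ and $S_\theta(x)\cap\partial Q=\emptyset$ at the start and after every iteration.*

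*Sketch of proof.* Step 3 stays inside the descent set, so by (2) the old faces remain excluded. The new face is at distance at least $r/6$ from $x$. At that distance, the increase of $\theta$ outweighs the survey error. ∎

Given the invariant, $f+\theta\|\cdot-x\|$ has a minimizer in the interior of $Q$. The gradient of $f$ there has norm at most $\theta$.

### 4.2 Query meta-analysis

By (1), noise contributes about $(\sigma\ell/a)^q$ queries on an edge of length $\ell$. Since $r/a=\tilde O(1/\varepsilon)$, its contribution to (3) is
$$\tilde O\Big((\sigma/\varepsilon)^q\sum_{j=0}^J2^{j(m-q)}\Big).$$
When $m\le q$, the sum is at most $J+1$. The resolution of the grid then affects the cost of noise only through logarithms.

### 4.3 Instantiating the meta-analysis

**Smooth objectives.** We place quadrature nodes on each edge and query every node several times. The number of repetitions is fixed before any feedback is seen, as in batched Gaussian process optimization [5]. Noise thus increases the number of repetitions but not the number of distinct points or rounds.

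**Theorem 4.3.** *On every smooth instance, with probability at least $1-\zeta$, Algorithm 1 finds a point with $\|\nabla f\|\le\varepsilon$ in $O(\log U)$ rounds, using*
$$\tilde O\Big(U^{\max\{1,m/2\}}+(\sigma/\varepsilon)^q\,U^{(m-q)_+/2}\Big)$$
*queries at $\tilde O(U^{\max\{1,m/2\}})$ distinct points.*

For bounded variance and $d\le3$, this is $\tilde O((L\Delta+\sigma^2)/\varepsilon^2)$. The cost of gradient descent and the cost of estimating one gradient are added, whereas the bound for SGD multiplies them.

**Lipschitz objectives.** The same method works with no bound on how fast the gradient changes.

**Theorem 4.4.** *Let $f$ be continuously differentiable with $f(0)-\inf f\le\Delta$. Suppose that $\mathbb Eg(x)=\nabla f(x)$ and $\mathbb E\|g(x)\|^p\le G^p$, and let $\varepsilon\le G$ and $\delta\le\Delta/\varepsilon$. With probability at least $1-\zeta$, Algorithm 1 returns a point within distance $\delta$ of an $\varepsilon$-stationary point, using $\tilde O((G/\varepsilon)^{\max\{q,d-1\}})$ queries.*

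This guarantee cannot be obtained efficiently in high dimension [12]. It implies $(\delta,\varepsilon)$-Goldstein stationarity, whose optimal dimension-free cost for $p=2$ is of order $\Delta G^2/(\delta\varepsilon^3)$ [7]. In Theorem 4.4, $\delta$ and $\Delta$ enter only through logarithms.

## 5 Lower bounds

**Theorem 5.1.** *There is a constant $C_0=C_0(d,p)$ such that the following hold for $U\ge C_0$ and every successful randomized algorithm with cost $N$.*

*(a) If $\sigma\ge C_0\varepsilon$, then $N\gtrsim(\sigma/\varepsilon)^q$.*

*(b) If $\sigma\ge C_0\varepsilon$ and $d>q+1$, then*
$$N\gtrsim(\sigma/\varepsilon)^q\,U^{\alpha/2},\qquad\text{where }\alpha=\frac{(d-1-q)^2}{d(d-1)} .$$

*(c) If $d\ge3$ and the algorithm uses at most $R$ rounds, with $1\le R\le\sqrt U/C_0$, then*
$$N\gtrsim R^{-m}\Big(U^{m/2}+(\sigma/\varepsilon)^q\,U^{(m-q)/2}\Big).$$

Part (a) is standard. The noise-free term in (c) is the analogue on $\mathbb R^d$ of a bound of Zhou et al. [16] for the cube. Part (b) is our main lower bound. It uses a hidden valley [14, 4] and the device of [1, 15] that shows a gradient component only rarely. The rooms are the new ingredient.

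*Sketch of proof of (b).* Take $L,\Delta,\sigma$ of order one. The valley has slope about $\varepsilon$, length $1/\varepsilon$ and unit width. A room of radius $w$ has about $w^m$ possible exits. If $w^m\ge\varepsilon^{-q}$, searching for the exit is no cheaper than measuring the slope that leads to it. When $m>q$, such a room is polynomially shorter than the valley. We can then place many rooms along it, spread widely enough that the learner cannot skip ahead. Appendix B gives the complete proof. ∎

Theorems 4.3 and 5.1 together answer the question of the introduction.

**Corollary 5.2.** *Fix $L,\Delta,\sigma>0$ and let $\varepsilon\to0$. The optimal cost is $\tilde\Theta(\varepsilon^{-q})$ if $d\le q+1$, and is $\Omega(\varepsilon^{-q-\alpha})$ with $\alpha>0$ otherwise. With polylogarithmically many rounds, the optimal cost is $\tilde\Theta(\varepsilon^{-\max\{q,d-1\}})$ for every $d$.*

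For $d\ge3$ and polylogarithmically many rounds, parts (a) and (c) match Theorem 4.3 up to logarithms jointly in $L,\Delta,\sigma$ and $\varepsilon$.

## 6 Conclusions, limitations and open questions

Under bounded variance, finding a stationary point costs the same as estimating one gradient, up to logarithms, if and only if $d\le3$.

We do not determine the fully adaptive exponent above the threshold. For $d=4$ it lies between $25/12$ and $3$. By Theorem 5.1(c), any polynomial improvement on $\varepsilon^{-3}$ must use polynomially many rounds.

Our constants grow at least exponentially with $d$, and we have not optimized the logarithmic factors. For $d\le2$ and small $\sigma$, we do not claim that the term $U$ in Theorem 4.3 is optimal. Finally, the lower bounds use worst-case noise subject to the moment condition. We have not treated oracles that also return function values or allow a random seed to be reused.

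## A Proofs of Section 4

### A.1 Proof of Lemma 4.2

Initially, every $y\in\partial Q$ has $\theta\|y\|\ge3\Delta/2>f(0)-f(y)$. So the invariant holds at the start.

Suppose it holds for $(x,\theta,Q)$, and let $(x',\theta',Q')$ be the next state. By (V1), $Y^-\subseteq S_\theta(x)$. Hence $x'\in S_\theta(x)$, whether or not the point moves. By (2), $S_{\theta'}(x')$ misses $\partial Q$. Also $x'\in Q'$ by construction. It remains to exclude the slice used for the cut.

Suppose that a point $z$ of this slice lies in $S_{\theta'}(x')$. The two slices are $r/3$ apart, so $\|z-x'\|\ge r/6$. Since $(\theta'-\theta)r/6=4\eta$,
$$f(z)+\theta\|z-x'\|\le f(x')-4\eta .$$
Take the point $y\in Y$ given by (V2). Since $\theta\le\varepsilon$,
$$f(y)+\theta\|y-x'\|\le f(x')-3\eta. \tag{4}$$
Together with $x'\in S_\theta(x)$, this gives $f(y)-f(x)+\theta\|y-x\|\le-3\eta$. By (V1), $y\in Y^-$.

Thus $Y^-$ is nonempty and $x'$ minimizes $\phi$ on it. But (4) and (V1) give $\phi(y)\le\phi(x')-\eta$, a contradiction. ∎

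### A.2 Proof of Theorem 4.1

Conditionally on the earlier rounds, each median fails with probability at most $\zeta/(Kn_e)$. So with probability at least $1-\zeta$, every edge estimate in every round has error at most $a$. Summing over the $J+1$ edges of a path gives (V1), and Lemma 4.2 applies.

Each iteration multiplies a longest side by $2/3$. Every $d$ iterations therefore shrink the cube by the factor $2/3$. By the choice of $K$, the final box has diameter at most $\delta$. The final slope is $\theta=3\varepsilon/4$.

Let $z$ minimize $f+\theta\|\cdot-x\|$ over the final box. Comparison with $x$ shows that $z\in S_\theta(x)$, so $z$ is an interior point. For every unit vector $v$ and small $t>0$, it follows that $f(z+tv)-f(z)\ge-\theta t$. Hence $\|\nabla f(z)\|\le\theta$.

All queries of a survey can be issued together. Level $j$ has $O(2^{jm})$ edges, which gives (3). ∎

### A.3 Proof of Theorem 4.3

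Take $\delta=\varepsilon/(4L)$. Then $K=O(\log U)$, and the conclusion of Theorem 4.1 implies $\|\nabla f(x)\|\le3\varepsilon/4+L\delta=\varepsilon$.

*Mesh.* Take $h=\min\{\sqrt{\eta/L},\,\eta/(2\varepsilon)\}$. A point $z\in P$ is a convex combination of the vertices of its grid cell. So some vertex $y$ has $\langle\nabla f(z),y-z\rangle\le0$. By smoothness,
$$f(y)+\varepsilon\|y-z\|\le f(z)+Lh^2/2+\varepsilon h\le f(z)+\eta,$$
which is (V2). Since $r\le6\Delta/\varepsilon$, we have $r/h\le\max\{24\sqrt{KU},192K\}$. Consequently
$$2^J=\tilde O(\sqrt U),\qquad r/a=\tilde O(1/\varepsilon),\qquad Lr^2/a=\tilde O(U),\qquad M=\tilde O(1).$$

*Edge estimator.* For an edge from $u$ to $u+v$ with $\|v\|\le\ell$,
$$f(u+v)-f(u)=\int_0^1\langle\nabla f(u+tv),v\rangle\,dt.$$
The integrand is $L\ell^2$-Lipschitz. The midpoint rule with $k=\lceil L\ell^2/a\rceil$ nodes therefore has error at most $L\ell^2/(4k)\le a/4$.

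Query each node $B=1+\lfloor(16\sigma\ell/a)^q/k\rfloor$ times, and average the $kB$ inner products with $v$. By (1) with $b=\sigma\ell$, the noise in this average is at most $a/2$ with probability at least $3/4$. This is an edge estimator with
$$\mathrm{cost}(\ell,a)\le1+L\ell^2/a+(16\sigma\ell/a)^q .$$

*Total.* By (3), a round costs
$$\tilde O\Big(\sum_{j=0}^J\big[2^{jm}+U2^{j(m-2)}+(\sigma/\varepsilon)^q2^{j(m-q)}\big]\Big)
=\tilde O\Big(U^{\max\{1,m/2\}}+(\sigma/\varepsilon)^qU^{(m-q)_+/2}\Big).$$
The first two terms in the bracket also bound the number of distinct nodes. Multiplying by $K$ completes the proof. ∎

### A.4 Proof of Theorem 4.4

By Jensen's inequality, $f$ is $G$-Lipschitz. So the mesh $h=\eta/(2G)$ guarantees (V2), and $2^J=\tilde O(G/\varepsilon)$.

On an edge from $u$ to $u+v$, draw $t$ uniformly from $[0,1]$ and observe $\langle g(u+tv),v\rangle$. This variable has mean $f(u+v)-f(u)$ and centered $p$th moment at most $(2G\ell)^p$. By (1), averaging independent copies gives an edge estimator with cost at most $1+(32G\ell/a)^q$. By (3), a round costs
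$$\tilde O\Big(\sum_{j=0}^J\big[2^{jm}+(G/\varepsilon)^q2^{j(m-q)}\big]\Big)=\tilde O\big((G/\varepsilon)^{\max\{q,m\}}\big).$$
Theorem 4.1 gives the result. ∎

## B Proofs of Section 5

In each part we draw an instance at random and bound the average success probability by a number smaller than $2/3$. Some fixed instance then defeats the algorithm.

### B.1 Erasure noise and proof of Theorem 5.1(a)

Fix a noise level $\bar\sigma$. For a vector $F\ne0$, let $\pi(F)=\min\{1,(4\|F\|/\bar\sigma)^q\}$, read as $1$ if $\bar\sigma=0$. Define
$$\mathsf{er}(F)=ZF/\pi(F),\qquad Z\sim\mathrm{Bernoulli}(\pi(F)).$$
For $F=0$, set $\pi(F)=0$, $Z=0$ and $\mathsf{er}(F)=0$. We generate each coin $Z$ by comparing $\pi(F)$ with a fresh uniform variable.

The vector $\mathsf{er}(F)$ has mean $F$, and it equals $F$ when $\pi(F)\in\{0,1\}$. Otherwise, since $q(p-1)=p$,
$$\mathbb E\|\mathsf{er}(F)-F\|^p\le2\|F\|^p\pi(F)^{1-p}=2(\bar\sigma/4)^p\le(\bar\sigma/2)^p. \tag{5}$$

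For part (a), take $f_\pm(x)=\frac L2\|x\|^2\pm2\varepsilon x_1$ with a uniformly random sign. The initial gap is $2\varepsilon^2/L\le\Delta$. The two gradients differ by $4\varepsilon$ everywhere, so no point is $\varepsilon$-stationary for both functions.

Use the oracle $Lx+\mathsf{er}(\pm2\varepsilon e_1)$ with $\bar\sigma=\sigma$. If $N(8\varepsilon/\sigma)^q\le1/4$, then with probability at least $3/4$ all coins are zero. On this event the output is independent of the sign. The success probability is at most $5/8<2/3$. ∎

### B.2 A valley with rooms

Assume $m\ge2$ and write $x=(t,y)\in\mathbb R\times\mathbb R^m$. The parameters are a slope $c>0$, a room scale $w$, a spread $s$ and an integer number of rooms $n$. They satisfy
$$2\le w\le s,\qquad n\ge2,\qquad cns\le1. \tag{6}$$
Fix a nondecreasing $C^\infty$ function $\kappa$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\kappa'\le2$.

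**Slabs and hidden variables.** Let $t_i=8is$ and $T=t_{n+1}$. For $1\le i\le n$, *slab $i$* is the set where $t_i\le t<t_{i+1}$. Slab $0$ is $\{t<t_1\}$, and slab $n+1$ is $\{t\ge T\}$.

Set $v_1=0$. For $1\le i\le n$, let $\omega_i=(u_i,v_{i+1})$, where $u_i$ and $v_{i+1}$ are uniform in the centered balls of $\mathbb R^m$ with radii $w$ and $s$. All these variables are independent. Room $i$ will have center $v_i$ and exit $v_i+u_i$.

**The path and the rooms.** In slab $i$, for $1\le i\le n$, put $\bar t=(t-t_i)/w$ and define
$$\gamma(t)=v_i+\kappa(\bar t-1)\,u_i+\kappa\Big(\frac{t-t_i-3w}{s}\Big)(v_{i+1}-v_i-u_i),$$
$$\rho(t,y)=\kappa(\bar t)\,\big(1-\kappa(\bar t-2)\big)\,\big(1-\kappa(\|y-v_i\|/w-2)\big).$$
Set $\gamma=0$ in slab $0$ and $\gamma=v_{n+1}$ in slab $n+1$. Set $\rho=0$ in both.

These functions are smooth, with $\|\gamma\|\le2s$ and $\|\gamma'\|\le6$. In slab $i$, the room $\rho$ is supported where $0\le\bar t\le3$ and $\|y-v_i\|\le3w$. At those times, $\|\gamma(t)-v_i\|\le w$.

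**The function.** Write $z=y-\gamma(t)$. Define a thin tube $b$, a wide shallow well $W$ and a depth $D$ by
$$b(z)=1-\kappa(\|z\|-1),\qquad W(z)=-c\int_{\|z\|}^\infty\kappa(\xi)\big(1-\kappa(\xi/w-4)\big)\,d\xi,$$
$$D(t)=2c\int_{-\infty}^t\kappa(\xi+1)\big(1-\kappa(\xi-T)\big)\,d\xi .$$
The radial derivative of $W$ is nonnegative. It equals $c$ for $1\le\|z\|\le4w$ and vanishes for $\|z\|\ge5w$. The depth is nonnegative and nondecreasing, and $D'=2c$ on $[0,T]$.

Finally, let $\psi(\xi)=2c\int_0^\xi\kappa$ and set
$$f_0(t,y)=ct+\psi\big(\sqrt{1+\|y\|^2}-t\big),$$
$$f=f_0+W(z)-D(t)\big[1-(1-\rho)(1-b(z))\big].$$

**Lemma B.1.** *There is a constant $L_0=L_0(d)$ such that, under (6), $f$ has an $L_0$-Lipschitz gradient and $f(0)-\inf f\le31$. Moreover, $\|\nabla f(t,y)\|<c/7$ implies $\|y-v_{n+1}\|\le1$.*

*Proof.* By (6), we have $c\le1/4$ and $cw\le1$. Also $0\le D\le2c(T+2)\le25$ and $-5\le W\le0$. Since $\psi(\xi)\ge2c(\xi-1)_+$, we have $f_0\ge c|t|\ge0$. Thus $f\ge-30$, while $f(0)\le\psi(1)\le1$.

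The first and second derivatives of $f_0,W,D,\rho,b,\gamma$ are bounded independently of the parameters. So are $D,\rho,b$ themselves. Hence the Hessian of $f$ is bounded by a constant.

Below, $\psi'$ is evaluated at $\sqrt{1+\|y\|^2}-t$. If $\psi'>0$ and $\|z\|\le5w$, then $t<1+\|y\|\le1+7s\le t_1$. Therefore
$$\psi'>0\text{ and }\|z\|\le5w\qquad\Longrightarrow\qquad z=y\text{ and }\gamma'(t)=0. \tag{7}$$
Let $\tau=(1,\gamma'(t))$. Then $\|\tau\|<7$, and the derivative of $z$ along $\tau$ is zero. We consider three regions.

*Region 1: $\|z\|\le1$ and $t\le T$.* Here $b=1$ and $\nabla b=0$. By (7), $\langle\nabla f,\tau\rangle=c-\psi'-D'$. For $t\le0$ we have $\psi'=2c$, and for $0\le t\le T$ we have $D'=2c$. So $\langle\nabla f,\tau\rangle\le-c$.

*Region 2: $1<\|z\|\le4w$.* Differentiate in the direction $(0,z/\|z\|)$. The well contributes $c$. By (7), the contribution of $f_0$ is nonnegative.

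The function $b$ is nonincreasing in this direction, and so is $\rho$. Indeed, wherever $\nabla_y\rho\ne0$, it is a negative multiple of $y-v_i$. At such a point $\|y-v_i\|\ge2w$ and $\|\gamma-v_i\|\le w$, so $\langle y-v_i,z\rangle>0$. It follows that $D(1-\rho)(1-b)$ has a nonnegative derivative, and $\|\nabla f\|\ge c$.

*Region 3: $\|z\|>4w$.* Here $\rho$ and $b$ vanish locally, so $f=f_0+W(z)$. If $\psi'=0$, then $\langle\nabla f,\tau\rangle=c$.

Suppose instead that $\psi'>0$. Then $\|y\|\ge1$, because either $t<t_1$ and $y=z$, or $\sqrt{1+\|y\|^2}>t\ge t_1$. By (7), either the well vanishes locally, or $z=y$ and $\gamma'=0$. In both cases $\partial_tf=c-\psi'$, and the derivative in the direction $(0,y/\|y\|)$ is at least $\psi'/2$. Hence
$$\|\nabla f\|\ge\max\{|c-\psi'|,\psi'/2\}\ge c/3 .$$

In all three regions, $\|\nabla f\|\ge c/7$. The remaining points have $t>T$ and $\|y-v_{n+1}\|=\|z\|\le1$. ∎

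**Scaling.** Let $\Gamma=\sqrt{L\Delta/(31L_0)}$. The function $x\mapsto(\Delta/31)f(31\Gamma x/\Delta)$ has an $L$-Lipschitz gradient and initial gap at most $\Delta$. Its gradients are those of $f$ multiplied by $\Gamma$. We therefore work with $f$ and set
$$c=8\varepsilon/\Gamma\asymp U^{-1/2},\qquad\bar\sigma=\sigma/\Gamma,\qquad\text{so that }\bar\sigma/c=\sigma/(8\varepsilon).$$
The target accuracy becomes $c/8$. By Lemma B.1, a correct output must have $\|y-v_{n+1}\|\le1$. An output that is independent of $\omega_n$ achieves this with probability at most $s^{-m}\le1/4$.

### B.3 The oracle

We split the gradient as $\nabla f=\nabla f_0+F_{\rm in}+F_{\rm out}$. In the part of slab $i\in\{1,\dots,n\}$ where $\bar t>1$, set
$$F_{\rm in}=-\nabla(D\rho),\qquad F_{\rm out}=\nabla\big[W(z)-D(1-\rho)b(z)\big].$$
Everywhere else, set $F_{\rm in}=\nabla(f-f_0)$ and $F_{\rm out}=0$. The oracle returns
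$$g(x)=\nabla f_0(x)+\mathsf{er}(F_{\rm in}(x))+\mathsf{er}(F_{\rm out}(x)),$$
with independent coins $Z_{\rm in}$ and $Z_{\rm out}$. It is unbiased. By (5) and Minkowski's inequality, its noise has $p$th moment at most $\bar\sigma^p$.

In slab $0$, the fields do not depend on the hidden variables. In slab $i\ge1$, the field $F_{\rm in}$ depends only on $v_i$, and $F_{\rm out}$ depends only on $v_i$ and $\omega_i$. Since $c\le1/w$, in slab $i\ge1$ we have
$$\|F_{\rm in}\|\lesssim w^{-1}\mathbf 1\{\|y-v_i\|\le5w\}+\mathbf 1\{\|y-v_i\|\le2\}, \tag{8}$$
$$\|F_{\rm out}\|\lesssim c\,\mathbf 1\{\|z\|\le5w\}+\mathbf 1\{\|z\|\le2,\ \bar t\ge2\}. \tag{9}$$
The restriction $\bar t\ge2$ in (9) is the purpose of the room. For $1\le\bar t\le2$, the tube lies within distance $w+2\le2w$ of $v_i$, where $\rho=1$. So $(1-\rho)b$ vanishes identically while the path moves from the center to the exit.

Write $\chi(\xi)=\min\{1,(\xi/\bar\sigma)^q\}$ for $\xi>0$, and $\omega_{<k}=(\omega_1,\dots,\omega_{k-1})$.

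**Lemma B.2.** *There is a constant $C=C(d,p)$ such that the following holds for every fixed $x$ and $1\le k\le n$. If $x$ is in slab $k$, then*
$$\mathbb P(Z_{\rm out}=1\mid\omega_{<k})\le\pi_{\rm step}:=C\big(\chi(c)+w^{-m}\chi(1)\big).$$
*If $x$ is in a later slab, then*
$$\mathbb P(Z_{\rm in}=1\text{ or }Z_{\rm out}=1\mid\omega_{<k})\le\pi_{\rm jump}:=C\big((w/s)^m\chi(1/w)+s^{-m}\chi(1)\big).$$

*Proof.* In slab $k$ with $\bar t\ge2$, we have $\gamma(t)=(1-\lambda)(v_k+u_k)+\lambda v_{k+1}$ for a deterministic $\lambda\in[0,1]$. One of the two coefficients is at least $1/2$. So, given $\omega_{<k}$, the point $\gamma(t)$ has a density bounded by $O(w^{-m})$. The first claim follows from (9).

In slab $i>k$, the center $v_i$ is independent of $\omega_{<k}$ and has density $O(s^{-m})$. If $i\le n$, then $\gamma(t)$ equals $(1-\lambda)v_i+\lambda v_{i+1}$ plus a multiple of $u_i$, so it too has density $O(s^{-m})$. If $i=n+1$, then $F_{\rm out}=0$. The second claim follows from (8), (9) and $c\le1/w$. ∎

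### B.4 Proof of Theorem 5.1(b)

**Parameters.** Here $m>q$ and $\alpha=(m-q)^2/(m(m+1))$. Choose
$$w=c^{-q/m},\qquad s=c^{\alpha-1},\qquad n=\lfloor c^{-\alpha}\rfloor .$$
Since $0<\alpha\le1-q/m$, condition (6) holds for large $U$. Using $\chi(\xi)\le(\xi/\bar\sigma)^q$, we obtain
$$\pi_{\rm step}\lesssim(c/\bar\sigma)^q,\qquad n\,\pi_{\rm jump}\lesssim\bar\sigma^{-q}c^{-\alpha}w^{m-q}s^{-m}=(c/\bar\sigma)^q .$$
The last equality holds because $m-q+q^2/m-(m+1)\alpha=q$. Since $\sigma\ge C_0\varepsilon$, there is a positive integer $N_0\asymp(\sigma/\varepsilon)^q$ with
$$N_0\,\pi_{\rm step}\le\tfrac1{100},\qquad nN_0\,\pi_{\rm jump}\le\tfrac1{100}.$$
Suppose that the algorithm has cost $N<(n-1)N_0/2$. We process its queries one at a time, and append dummy queries after it has produced its output.

**An ideal run.** We run the algorithm in phases $k=1,\dots,n-1$, with the same seed, hidden variables and uniform variables as the real run. In phase $k$:

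- A query in a slab $i\le k$ receives the true oracle answer.
- A query in a slab $i>k$ receives $\nabla f_0(x)$. We call it a *jump* if either of its coins equals $1$.
- The phase ends after $N_0$ queries, or after the first query in slab $k$ with $Z_{\rm out}=1$, whichever comes first.

The real and ideal runs agree until the first jump. The history of the ideal run at the start of phase $k$ depends on the hidden variables only through $\omega_{<k}$.

**One phase.** Condition on this history and on $\omega_{<k}$. Consider an auxiliary continuation of $N_0$ queries, answered as in phase $k$, except that the term $\mathsf{er}(F_{\rm out})$ is omitted in slab $k$.

These answers depend on the hidden variables only through $\omega_{<k}$. So each auxiliary query is independent of $\omega_k,\dots,\omega_n$ and of its own two uniform variables, and Lemma B.2 applies to it. The queries of phase $k$ form an initial segment of the auxiliary queries. By a union bound,
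$$\mathbb P(\text{phase }k\text{ has fewer than }N_0\text{ queries})\le N_0\pi_{\rm step},\qquad
\mathbb P(\text{phase }k\text{ has a jump})\le N_0\pi_{\rm jump}.$$

**All phases.** A jump occurs with probability at most $1/100$. By Markov's inequality, more than half of the phases are short with probability at most $2/100$. If at most half are short, the phases contain at least $(n-1)N_0/2>N$ queries, so the algorithm produces its output during the ideal run.

The entire ideal run is independent of $\omega_n$. It therefore produces a correct output with probability at most $1/4$. The success probability of the real run is at most $1/100+2/100+1/4<2/3$. Hence every successful algorithm has
$$N\ge(n-1)N_0/2\gtrsim(\sigma/\varepsilon)^qU^{\alpha/2}.\qquad∎$$

### B.5 Proof of Theorem 5.1(c)

Choose $w=2$, $n=R+1$ and $s=1/(cn)$. Condition (6) holds because $R\le\sqrt U/C_0$. Lemma B.2 gives $\pi_{\rm jump}\lesssim s^{-m}\chi(1)$.

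Define the ideal run as above, but now let phase $k$ be exactly the algorithm's $k$th round. The queries of that round are chosen before it starts, so they depend on the hidden variables only through $\omega_{<k}$. By Lemma B.2, each query is a jump with probability at most $\pi_{\rm jump}$. The ideal output depends on the hidden variables only through $\omega_1,\dots,\omega_R$, so it is independent of $\omega_n$.

The success probability is therefore at most $N\pi_{\rm jump}+1/4$, and a successful algorithm must have
$$N\gtrsim s^m\max\{1,\bar\sigma^q\}.$$
Substituting $s\asymp\sqrt U/R$ and $\bar\sigma\asymp(\sigma/\varepsilon)U^{-1/2}$ gives the claim. ∎
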